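\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Equivalence of linear and nonlinear uniform energy decay\\
for damped non-degenerate Kirchhoff equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Kirchhoff equations with positive, nondecreasing tension and a symmetric
nonnegative linear damping, which may be localized or act on the boundary. If the
linearized equation is exponentially stable, then every weak solution satisfying the
energy inequality decays exponentially for as long as it exists. The constants depend
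neither on the size of the data nor on the nonlinearity. For a $C^1$ tension law the
converse also holds, and the linear and nonlinear half-lives of the energy agree up to
absolute factors. The result covers a string with any bounded damping that is positive on
a set of positive measure, and membranes under the geometric control condition. For the
string with constant damping we also find the best constants in the decay estimate.
\end{abstract}

\section{Introduction}

A vibrating string is longer than a string at rest, so its tension changes during the
motion. Kirchhoff's model \cite{K} accounts for this effect. In the vector form due to
Anand \cite{An}, the deflection $u(x,t)\in\R^2$ of a string of length $l$ obeys
\begin{equation}\label{string}
u_{tt}+2\delta u_t=\Big(a^2+b\int_0^l|u_x|^2\dd x\Big)u_{xx},\qquad u(0,t)=u(l,t)=0,
\end{equation}
where $a>0$, $b\ge0$, and $\delta\ge0$ is the damping coefficient. The energy is
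\[
E(t)=\frac12\int_0^l\big(|u_t|^2+a^2|u_x|^2\big)\dd x
+\frac b4\Big(\int_0^l|u_x|^2\dd x\Big)^2 .
\]
For constant $\delta>0$, Gorain and Bose \cite{GB} proved that solutions satisfy
\begin{equation}\label{decay}
E(t)\le M\ee^{-\mu t}E(0),
\end{equation}
with $M$ and $\mu>0$ independent of the initial data. We call this property
\emph{uniform stability}. Their Lyapunov functional needs damping along the whole string,
and their exponent is always below $0.53\,\pi a/l$.

Constant damping had been studied earlier by de Brito \cite{dB} and Yamada \cite{Y}, and
the question of the best exponent by Biler \cite{Bi}. See also the later paper
\cite{NGK}. Shahruz and Krishna \cite{SK} used a Lyapunov functional for a string damped
at one end. For small regular data, boundary feedback is treated in \cite{T,LO,MS}, and
localized damping in exterior domains in \cite{BN}.

Much more is known for linear waves. There, stability can be read off from the resolvent
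\cite{P} or from the geometry of rays \cite{BLR,Le}. The geometric theory has been
extended to subcritical semilinear equations with analytic nonlinearity \cite{JL}. In
\eqref{string}, however, the nonlinearity is in the principal part. The energy gives no
control of the time derivative of the tension, and a linear wave equation with a merely
continuous time-dependent speed can be ill-posed in every Sobolev space \cite{CDS}. Thus
the usual perturbation argument fails in the energy space, even when the energy is small.

Our main result, Theorem~\ref{main}, shows that linear exponential stability nevertheless
implies \eqref{decay}, at all amplitudes, for weak solutions satisfying the energy
inequality. It holds for an abstract non-degenerate equation with nondecreasing tension
and symmetric nonnegative damping, and it has a converse when the tension law is $C^1$. We
know of no earlier result of this kind. The passage from resolvent bounds to estimates in
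time by a cut-off and Plancherel's theorem is well known \cite{BZ,Mi}; a different,
averaged test for non-autonomous equations is given in \cite{HHO}. Our new step is to
replace the Fourier transform in time by a Sturm--Liouville expansion whose weight is the
tension of the solution itself.

Section~3 applies the theorem to localized damping. Section~4 gives the sharp form of
\eqref{decay} in the setting of \cite{GB}. Like the theorem of \cite{GB}, our estimates
concern solutions on their interval of existence. We construct global solutions for small
regular data and, for strings with analytic damping, for analytic data of any size.

\section{Energy and its decay}

Let $V$, $H$, $U$ be real separable Hilbert spaces, with $V\ne\{0\}$ densely and
continuously embedded in $H$, so that $V\subset H\subset V'$. We write $\|\cdot\|$ for the
norm of $V$, and $|\cdot|$ for the norms of $H$ and $U$. The brackets
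$\langle\cdot,\cdot\rangle$ denote the inner products of $H$ and $U$, and the pairing of
$V'$ with $V$. Let $A:V\to V'$ be the Riesz map. Let $C:V\to U$ be any bounded operator,
with transpose $C^*:U\to V'$, and put $B=C^*C$. We study
\begin{equation}\label{eq}
u''+m(\|u\|^2)Au+Bu'=0 .
\end{equation}
Throughout, \emph{$m$ is continuous and nondecreasing on $[0,\infty)$, and $m(0)=1$}. The
energy is
\[
E(t)=\tfrac12|u'|^2+\tfrac12P(\|u\|^2),\qquad P(s)=\int_0^sm .
\]
Put $c(t)=m(\|u(t)\|^2)$. Since $s\le P(s)\le s\,m(s)$,
\begin{equation}\label{Ebounds}
|u'|^2+\|u\|^2\le 2E\le|u'|^2+c\|u\|^2 .
\end{equation}
Equation \eqref{string} and its energy correspond to $H=U=L^2(0,l;\R^2)$,
$V=H^1_0(0,l;\R^2)$ and
\[
\|u\|^2=a^2\int_0^l|u_x|^2\dd x,\qquad m(s)=1+bs/a^4,\qquad Cu=\sqrt{2\delta}\,u .
\]

An \emph{energy solution} on $[0,T_*)$, where $0<T_*\le\infty$, is a function $u$ with the
following properties. The pair $(u,u')$ is weakly continuous in $V\times H$, and
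$Cu\in H^1(0,T;U)$ for all $T<T_*$. With $Cu'$ understood as $(Cu)'$, equation \eqref{eq}
holds in the sense of $V'$-valued distributions, and
\begin{equation}\label{EI}
E(t)+\int_s^t|Cu'|^2\le E(s),\qquad 0\le s\le t<T_* .
\end{equation}
For regular solutions \eqref{EI} is an identity, and it is the starting point of
\cite{GB}. For weak solutions we include it in the definition; see the discussion in
\cite[\S4]{GG}.

The linearization $y''+Ay+By'=0$ is governed by the operator
\[
\cA(\psi,\chi)=(\chi,-A\psi-B\chi),\qquad
D(\cA)=\{(\psi,\chi)\in V\times V:A\psi+B\chi\in H\}
\]
on $X=V\times H$. After complexification,
\begin{equation}\label{diss}
\operatorname{Re}\big(\cA(\psi,\chi),(\psi,\chi)\big)_X=-|C\chi|^2 .
\end{equation}
Also $I-\cA$ is onto, by the Lax--Milgram lemma for $I+A+B$. Hence $\cA$ generates a
contraction semigroup $S(t)$. Define the time
\[
\tau=\sup_{\omega\in\R}\|(i\omega-\cA)^{-1}\|,
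\]
with $\tau=\infty$ if the spectrum meets the imaginary axis. By the Laplace transform,
$\tau\le\int_0^\infty\|S(t)\|\dd t$. So $\tau$ is finite if $S$ is exponentially stable.
More precisely, for $0<\eta\le1$,
\begin{equation}\label{taubound}
\|S(T)\|^2\le1-\eta\quad\Longrightarrow\quad
\tau\le\frac{T}{1-\sqrt{1-\eta}}\le\frac{2T}{\eta}.
\end{equation}

\begin{theorem}\label{main}
{\rm(a)} If $\tau<\infty$, every energy solution of \eqref{eq} satisfies
$E(t+16\tau)\le\frac12E(t)$ whenever $t\ge0$ and $t+16\tau<T_*$. Consequently
\begin{equation}\label{mainest}
E(t)\le2\,\ee^{-\mu t}E(0),\qquad \mu=\frac{\log2}{16\,\tau},\qquad 0\le t<T_* .
\end{equation}

{\rm(b)} Let $m\in C^1$ and $T,\rho>0$. Suppose that $E(T)\le\frac12E(0)$ for every energy
solution with $T_*>T$ and $E(0)<\rho$. Then $\|S(T)\|^2\le\frac12$ and $\tau\le4T$.

In particular, for $m\in C^1$, estimate \eqref{decay} holds with fixed $M,\mu>0$ for all
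energy solutions if and only if $S$ is exponentially stable.
\end{theorem}

The proof of (a) starts from a stationary inequality of Hautus type. Such consequences of
a resolvent bound are known, see \cite{CPSST}. We prove the form that we need.

\begin{lemma}\label{hautus}
Let $\tau<\infty$. If $\omega\in\R$, $\phi\in V$, $f\in H$, $g\in U$ and
$A\phi-\omega^2\phi=f+C^*g$, then
\begin{equation}\label{H}
\big(\|\phi\|^2+\omega^2|\phi|^2\big)^{1/2}
\le\tau|f|+\sqrt\tau\,\big(|g|^2+\omega^2|C\phi|^2\big)^{1/2}.
\end{equation}
Moreover
\begin{equation}\label{poinc}
|v|\le\tau\|v\|,\qquad|Cv|\le\sqrt\tau\,\|v\|\qquad(v\in V).
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be the left side of \eqref{H}, and put
$(\psi,\chi)=-(i\omega-\cA)^{-1}(\phi,i\omega\phi)$. Thus
\[
\chi-i\omega\psi=\phi,\qquad i\omega\chi+B\chi=-i\omega\phi-A\psi .
\]
We have $\|(\psi,\chi)\|_X\le\tau N$, so $|\chi|\le\tau N$ and, by \eqref{diss},
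$|C\chi|^2\le\tau N^2$. Extend the brackets bilinearly, without conjugation. Then
\begin{align*}
\langle f,\chi\rangle+\langle g+i\omega C\phi,C\chi\rangle
&=\langle A\phi,\chi\rangle+i\omega\langle i\omega\chi+B\chi,\phi\rangle\\
&=\langle A\phi,\chi-i\omega\psi\rangle+\omega^2|\phi|^2=N^2 .
\end{align*}
As $g$ and $C\phi$ are real, $|g+i\omega C\phi|^2=|g|^2+\omega^2|C\phi|^2$. The
Cauchy--Schwarz inequality now gives \eqref{H}.

For $\omega=0$, \eqref{H} bounds $A^{-1}:H\to V$ by $\tau$ and $A^{-1}C^*:U\to V$ by
$\sqrt\tau$. These are the Hilbert adjoints of the embedding $V\to H$ and of $C$, which
proves \eqref{poinc}.
\end{proof}

The next lemma is the key step. Its constants involve neither an upper bound for $c$ nor
any regularity of $c$. We write $\|\cdot\|_2$ for the norm of $L^2(0,T;H)$ or
$L^2(0,T;U)$.

\begin{lemma}\label{SL}
Let $\tau<\infty$ and $c\in L^\infty(0,T)$, with $c\ge1$. Suppose that
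$w\in L^2(0,T;V)\cap H^1_0(0,T;H)$, that $Cw\in H^1_0(0,T;U)$, and that
\[
w''+c(t)Aw=f+C^*g,\qquad f\in L^2(0,T;H),\quad g\in L^2(0,T;U).
\]
Then
\begin{equation}\label{key}
\Big(\int_0^T\big(|w'|^2+c\|w\|^2\big)\Big)^{1/2}
\le\tau\|f\|_2+\sqrt\tau\,\big(\|g\|_2^2+\|(Cw)'\|_2^2\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the scalar eigenvalue problem
\[
-\psi_j''=\omega_j^2\,c(t)\,\psi_j,\qquad\psi_j(0)=\psi_j(T)=0 .
\]
The embedding $H^1_0(0,T)\subset L^2(c\dd t)$ is compact. Hence there are real
eigenfunctions $\psi_j\in H^2\cap H^1_0$, with $\omega_j>0$, which form an orthonormal
basis of $L^2(c\dd t)$. The functions $\psi_j/\omega_j$ form an orthonormal basis of
$H^1_0$ for the inner product $\int\psi'\chi'$. Put
\[
\phi_j=\int_0^Tc\,w\psi_j\in V,\qquad f_j=\int_0^Tf\psi_j,\qquad g_j=\int_0^Tg\psi_j .
\]
Integration by parts gives $\int w'\psi_j'=\omega_j^2\phi_j$ and
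$\int(Cw)'\psi_j'=\omega_j^2C\phi_j$. Testing the equation with $\psi_j$, we therefore get
\[
A\phi_j-\omega_j^2\phi_j=f_j+C^*g_j .
\]
Parseval's identity for the two bases gives
\begin{gather*}
\sum\|\phi_j\|^2=\int c\|w\|^2,\qquad
\sum\omega_j^2|\phi_j|^2=\|w'\|_2^2,\qquad
\sum\omega_j^2|C\phi_j|^2=\|(Cw)'\|_2^2,\\
\sum|f_j|^2=\int\frac{|f|^2}{c}\le\|f\|_2^2,\qquad
\sum|g_j|^2=\int\frac{|g|^2}{c}\le\|g\|_2^2 .
\end{gather*}
Apply \eqref{H} to each $\phi_j$ and use the triangle inequality in $\ell^2$.
\end{proof}

We shall use the cut-off $\theta(t)=\sin\lambda t$, where $\lambda=\pi/T$. Since
$\theta''=-\lambda^2\theta$, an integration by parts shows that every $H^1$ function $v$
with values in a Hilbert space satisfies
\begin{equation}\label{cut}
\int_0^T|(\theta v)'|^2=\int_0^T\theta^2\big(|v'|^2+\lambda^2|v|^2\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(a)}]
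Let $T=16\tau$ and $\eps=\lambda\tau=\pi/16$. By translation in time, it suffices to show
that $E(T)\le\frac12E(0)$ when $T<T_*$. Suppose that $E(T)>\frac12E(0)$, and put
\[
W^2=\int_0^T\theta^2\big(|u'|^2+c\|u\|^2\big).
\]
By \eqref{Ebounds} and \eqref{EI}, $W^2\ge TE(T)>0$. Hence
\begin{equation}\label{Wb}
TE(0)\le2W^2,\qquad\int_0^T|Cu'|^2\le E(0)-E(T)\le E(T)\le W^2/T .
\end{equation}
The coefficient $c$ is measurable and $1\le c\le m(2E(0))$. So Lemma~\ref{SL} applies to
$w=\theta u$, with
\[
f=2\theta'u'-\lambda^2\theta u,\qquad g=-\theta\,Cu' .
\]
By \eqref{cut}, the left side of \eqref{key} is at least $W$. From $|u'|^2\le2E(0)$,
\eqref{poinc} and \eqref{Wb},
\[
\tau\|f\|_2\le2\eps\sqrt{TE(0)}+\eps^2W\le(2\sqrt2\,\eps+\eps^2)W .
\]
From \eqref{cut}, \eqref{poinc} and \eqref{Wb},
\[
\tau\big(\|g\|_2^2+\|(Cw)'\|_2^2\big)
=\tau\int_0^T\theta^2\big(2|Cu'|^2+\lambda^2|Cu|^2\big)
\le\big(\tfrac18+\eps^2\big)W^2 .
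\]
Dividing \eqref{key} by $W$, we obtain
\[
1\le2\sqrt2\,\eps+\eps^2+\sqrt{\tfrac18+\eps^2}<0.5554+0.0386+0.4045<1,
\]
a contradiction. Iteration and the monotonicity of $E$ give \eqref{mainest}.
\end{proof}

For the converse we need a supply of solutions. Let $m\in C^1$. Call the data
$(u_0,u_1)\in V\times V$ \emph{regular} if $u_2:=-m(\|u_0\|^2)Au_0-Bu_1$ lies in $H$. For
such data put
\begin{equation}\label{kdef}
F_0=|u_2|^2+m(\|u_0\|^2)\|u_1\|^2,\qquad k=4\sqrt{E(0)F_0}\,\max_{[0,2E(0)]}m' .
\end{equation}
A solution on $[0,T]$ is \emph{strong} if
$u\in W^{1,\infty}(0,T;V)\cap W^{2,\infty}(0,T;H)$ and $Cu\in H^2(0,T;U)$. Pairing
\eqref{eq} with $u'$ shows that strong solutions are energy solutions. The following lemma
is proved in the Appendix by the usual Galerkin method.

\begin{lemma}\label{local}
Let $m\in C^1$, let $(u_0,u_1)$ be regular, and suppose that
$(2k+\|C\|^2k^2)T\le\frac12$. Then there is a strong solution on $[0,T]$ with these data
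such that
\begin{equation}\label{Fb}
|c'|\le k\quad\text{and}\quad F:=|u''|^2+c\|u'\|^2\le2F_0\quad\text{a.e.},
\qquad\int_0^T|Cu''|^2\le2F_0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(b)}]
Take real $(y_0,y_1)\in D(\cA)$, and let $(y,y')=S(t)(y_0,y_1)$. The data
\[
u_0=\eps y_0,\qquad u_1=\eps\,m(\eps^2\|y_0\|^2)\,y_1
\]
are regular, and $E(0)$, $F_0$, $k$ are $O(\eps^2)$ as $\eps\downarrow0$. For small
$\eps$, Lemma~\ref{local} gives a solution $u$ on $[0,T+1]$. The function $z=u/\eps-y$
satisfies
\[
z''+Az+Bz'=(1-c)Au/\eps,\qquad z(0)=0,\qquad|z'(0)|=O(\eps^2).
\]
The right side of the equation is $O(\eps^2)$ in $V'$, and $z'$ is bounded in $V$ by
\eqref{Fb}. Pairing with $z'$ shows that $|z'|^2+\|z\|^2\to0$ uniformly. Hence
$2E(t)/\eps^2\to\|S(t)(y_0,y_1)\|_X^2$ for $0\le t\le T$. The hypothesis and the density
of $D(\cA)$ give $\|S(T)\|^2\le\frac12$. Then $\tau\le4T$ by \eqref{taubound}.
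\end{proof}

\begin{remark}
Let $T_{1/2}$ be the infimum of the times in which all energy solutions lose at least half
of their energy. For every $C^1$ law $m$, including $m\equiv1$, the theorem gives
\[
\tau/4\le T_{1/2}\le16\,\tau .
\]
So the time $16\tau$ is optimal up to an absolute factor, for each damping operator and
each such nonlinearity.
\end{remark}

\section{Estimates for localized damping}

We first return to the string, and allow $\delta$ to depend on $x$.

\begin{corollary}\label{cstring}
Let $\delta\in L^\infty(0,l)$ be nonnegative, and positive on a set of positive measure.
Then
\[
\delta_*:=\inf_{n\ge1}\frac2l\int_0^l\delta(x)\sin^2\frac{n\pi x}{l}\dd x>0,
\]
and for every $b\ge0$ all energy solutions of \eqref{string} satisfy
\[
E(t)\le2\exp\Big(-\frac{(\log2)\,\delta_*\,t}{16\,(1+3\|\delta\|_\infty l/a)^2}\Big)E(0).
\]
\end{corollary}

\begin{proof}
The terms in the infimum are positive and tend to the mean of $\delta$, so $\delta_*>0$.
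It remains to bound $\tau$. We follow Haraux's comparison argument \cite{Ha}; the quantity
$\delta_*$ is familiar from observability, see \cite{PTZ}.

Let $T=2l/a$. Let $y$ and $z$ solve the damped and the undamped linear equation, with the
same data of linear energy $E_0$. Expanding $z$ in a sine series and using orthogonality
in $t$ on $(0,T)$, we find $\|Cz'\|_2^2\ge2\delta_*TE_0$. Since $(z-y)''+A(z-y)=By'$,
Duhamel's formula gives
\[
|z'(t)-y'(t)|\le\int_0^t|By'|\le\sqrt{2\|\delta\|_\infty t}\;\|Cy'\|_2 .
\]
Hence $\|Cz'\|_2\le(1+\sqrt2\,\|\delta\|_\infty T)\|Cy'\|_2$. The energy lost by $y$ on
$(0,T)$ is $\|Cy'\|_2^2$. So \eqref{taubound} applies with
$\eta=2\delta_*T(1+\sqrt2\,\|\delta\|_\infty T)^{-2}$, and yields
$\tau\le(1+3\|\delta\|_\infty l/a)^2/\delta_*$. Now use Theorem~\ref{main}(a).
\end{proof}

\begin{corollary}\label{cmem}
Let $\Omega\subset\R^n$ be a bounded smooth domain whose boundary has no contact of
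infinite order with its tangent lines. Let $0\le\delta\in C^\infty(\overline\Omega)$.
Assume the geometric control condition: for some $L$, every generalized ray of length $L$
meets $\{\delta>0\}$. Then the energy solutions of
\[
u_{tt}+2\delta(x)u_t=\Big(a^2+b\int_\Omega|\nabla u|^2\dd x\Big)\Delta u,
\qquad u|_{\partial\Omega}=0,
\]
satisfy \eqref{decay} with $M=2$ and with $\mu>0$ independent of $b\ge0$ and of the data.
\end{corollary}

\begin{proof}
Under these hypotheses the linear problem $b=0$ is exponentially stable, by the theorem of
Bardos, Lebeau and Rauch \cite{BLR,Le}. So $\tau<\infty$, and Theorem~\ref{main}(a)
applies.
\end{proof}

Since $C$ need only be bounded on $V$, Theorem~\ref{main} also covers other mechanisms.
Let $\beta\ge0$ be a bounded function. The choice $Cu=\sqrt\beta\,\nabla u$ gives
localized Kelvin--Voigt damping. If the membrane is fixed only on a nonempty open part of
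its boundary, and $\Gamma$ is the rest, then $Cu=\sqrt\beta\,u|_\Gamma$ gives the feedback
\[
\Big(a^2+b\int_\Omega|\nabla u|^2\dd x\Big)\frac{\partial u}{\partial n}+\beta u_t=0
\quad\text{on }\Gamma .
\]
In both cases uniform stability holds for $b>0$ exactly when it holds for $b=0$.

The Appendix proves the following proposition, which gives two classes of solutions to
which the estimates apply for all time.

\begin{proposition}
{\rm(i)} Let $m\in C^1$ and $\tau<\infty$. Regular data with $k\tau\le1/500$ give a
global strong solution of \eqref{eq}.

{\rm(ii)} Suppose that the even $2l$-periodic extension of $\delta\ge0$ and the odd
$2l$-periodic extensions of $u_0,u_1$ are real analytic. Then \eqref{string} has a global
strong solution with these data, whatever their size.
\end{proposition}

\section{Sharp estimate for constant damping}

Now let $U=H$ and $Cu=\sqrt{2\delta}\,u$, with $\delta>0$ constant. Let $\nu>0$ satisfy
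$\nu|v|\le\|v\|$ on $V$. For the string we take $\nu=\pi a/l$. Put
$\kappa=|\delta^2-\nu^2|^{1/2}$ and
\[
\Sigma(t)=
\begin{cases}
\kappa^{-1}\sin\big(\min\{\kappa t,\pi/2\}\big),&\delta<\nu,\\
t,&\delta=\nu,\\
\kappa^{-1}\sinh\kappa t,&\delta>\nu .
\end{cases}
\]
The exponents in the next theorem are those of the linear equation, as one expects
(compare \cite{Bi}). Its point is the exact bound, valid at all amplitudes.

\begin{theorem}\label{sharp}
With constant damping, every energy solution of \eqref{eq} satisfies
\begin{equation}\label{env}
E(t)\le\Big(\delta\Sigma(t)+\sqrt{1+\delta^2\Sigma(t)^2}\Big)^2\ee^{-2\delta t}E(0).
\end{equation}
For the string \eqref{string}, with any $b\ge0$, the factor multiplying $E(0)$ cannot be
lowered at any $t$ if $\delta\ge\nu$. If $\delta<\nu$, it cannot be lowered for
$t\le\pi/(2\kappa)$ or at odd multiples of $\pi/(2\kappa)$. The largest exponent in
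\eqref{decay} for the string, and the least $M$ for that exponent, are
\[
\mu=2\delta,\quad M=\frac{\nu+\delta}{\nu-\delta}\quad(\delta<\nu);\qquad
\mu=2(\delta-\kappa),\quad M=\frac{\delta^2}{\delta^2-\nu^2}\quad(\delta>\nu).
\]
For $\delta=\nu$, the possible exponents are exactly those with $\mu<2\delta$.
\end{theorem}

\begin{proof}
Put
\[
Q=\ee^{2\delta t}E,\qquad G=-\nu\,\ee^{2\delta t}\langle u,u'\rangle,\qquad
D=\tfrac12\ee^{2\delta t}\big(P(\|u\|^2)-|u'|^2\big).
\]
Since $u\in L^2(V)$, $u'\in L^2(H)$ and $u''\in L^2(V')$ locally, mollification in time
justifies the identity
\[
\langle u,u'\rangle'=|u'|^2-c\|u\|^2-2\delta\langle u,u'\rangle .
\]
Together with \eqref{EI} and $\nu^2|u|^2\le P(\|u\|^2)\le c\|u\|^2$, it gives
\begin{equation}\label{cone}
Q'\le2\delta D,\qquad G'\ge2\nu D,\qquad\sqrt{G^2+D^2}\le Q,
\end{equation}
with derivatives in the sense of distributions. These relations are preserved by
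convolution with a nonnegative mollifier, and by adding a positive constant to $Q$. We
therefore assume for the moment that the three functions are smooth and $Q>0$. Let
$\sigma=G/Q$, so that $|D|/Q\le\sqrt{1-\sigma^2}$.

Fix $0<p<\min\{1,\nu/\delta\}$, put $q=\sqrt{1-p^2}$, and define
\[
h(s)=\frac{\delta}{\nu-\delta s}\Big(1-\frac{q}{\sqrt{1-s^2}}\Big)\quad(|s|\le p),
\qquad h(s)=0\quad(|s|>p).
\]
Then $h$ is continuous and nonnegative. Also $1+sh(s)\ge0$, because for $s<0$ we have
$|s|h(s)\le\delta|s|/(\nu+\delta|s|)$. By \eqref{cone},
\[
\frac{\mathrm d}{\mathrm dt}\Big(\log Q-\int_0^\sigma h\Big)
=\big(1+\sigma h(\sigma)\big)\frac{Q'}{Q}-h(\sigma)\frac{G'}{Q}
\le\frac{2D}{Q}\big(\delta-(\nu-\delta\sigma)h(\sigma)\big)\le2\delta q .
\]
For the last step, note that the bracket equals $\delta q/\sqrt{1-\sigma^2}$ if
$|\sigma|\le p$. Otherwise it equals $\delta$, and $|D|/Q\le q$.

Integrate over $(s,t)$ and remove the regularization. At continuity points $0<s<t$ of $E$
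we get $Q(t)\le Q(s)\exp\big(2\delta q(t-s)+\int_{-p}^ph\big)$. Since $E$ is
nonincreasing, this extends to $s=0$ and all $t$. Evaluating the integral, we find
\begin{equation}\label{pb}
Q(t)\le\frac{\nu+\delta p}{\nu-\delta p}\,\ee^{2\delta q(t-t_p)}\,Q(0),\qquad
t_p=\int_0^p\frac{\nu\dd s}{(\nu^2-\delta^2s^2)\sqrt{1-s^2}} .
\end{equation}
The substitution $y=s/\sqrt{\nu^2-\delta^2s^2}$ turns the last integrand into
$\mathrm dy/\sqrt{1+(\delta^2-\nu^2)y^2}$. Therefore
\[
\Sigma(t_p)=\frac{p}{\sqrt{\nu^2-\delta^2p^2}},\qquad
\Big(\delta\Sigma(t_p)+\sqrt{1+\delta^2\Sigma(t_p)^2}\Big)^2
=\frac{\nu+\delta p}{\nu-\delta p}.
\]
As $p$ varies, $t_p$ covers $(0,\infty)$ if $\delta\ge\nu$, and $(0,\pi/(2\kappa))$ if
$\delta<\nu$. For $t$ in this range, choose $p$ with $t_p=t$. For $\delta<\nu$ and
$t\ge\pi/(2\kappa)$, let $p\to1$ in \eqref{pb}. This proves \eqref{env}.

For sharpness, take planar motions $\xi(t)\sin(\pi x/l)$. The function $\xi$ solves a
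damped Duffing equation. As the data tend to zero, the rescaled solutions converge on
bounded intervals to those of $\xi''+2\delta\xi'+\nu^2\xi=0$. In the coordinates
$(\nu\xi,\xi')$, the flow of this equation is $\ee^{-\delta t}\ee^{tN}$, where
\[
N=\begin{pmatrix}\delta&\nu\\-\nu&-\delta\end{pmatrix},\qquad N^2=(\delta^2-\nu^2)I .
\]
We have $\ee^{tN}=\Sigma'(t)I+\Sigma(t)N$, provided that $t\le\pi/(2\kappa)$ when
$\delta<\nu$. This matrix has determinant $1$, and the squares of its entries sum to
$2+4\delta^2\Sigma^2$. Its norm is therefore $\delta\Sigma+\sqrt{1+\delta^2\Sigma^2}$.
When $\delta<\nu$ we also have $\ee^{\pi N/\kappa}=-I$, which handles the odd multiples of
$\pi/(2\kappa)$.

Finally consider the squared bracket in \eqref{env}. For $\delta<\nu$ its maximum is
$(\nu+\delta)/(\nu-\delta)$, taken for all $t\ge\pi/(2\kappa)$. For $\delta=\nu$ it grows
like $4\delta^2t^2$. For $\delta>\nu$ it is asymptotic to
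$(\delta/\kappa)^2\ee^{2\kappa t}$, and is bounded by this quantity because
$\sqrt{1+\delta^2\Sigma^2}\le(\delta/\kappa)\cosh\kappa t$. The statements about $\mu$ and
$M$ follow.
\end{proof}

\begin{remark}
The most favourable case in \cite{GB} is $\delta=\nu/\sqrt2$, where the constants given
are $\mu\approx0.52\,\nu$ and $M\approx9.3$. The optimal pair for this damping is
$\mu=\sqrt2\,\nu$ and $M=3+2\sqrt2\approx5.83$.
\end{remark}

\section{Conclusion}

For energy solutions of \eqref{eq} with a $C^1$ tension law, uniform stability is decided
by the linearized equation. Each linear stabilization theorem that fits the setting of
Section~2 thus yields a nonlinear decay estimate with no restriction on the amplitude. For
general damping we have determined the half-life up to absolute factors, but not the best
exponent $\mu$. Global existence for arbitrary data of finite energy is a separate
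question, which is not treated here.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{local}]
If $F_0=0$ the data vanish, so assume $F_0>0$. Take increasing finite-dimensional
subspaces $V_n\subset V$ which contain $u_0,u_1$ and have dense union. Let $v_n(t)\in V_n$
have the data $(u_0,u_1)$ and be such that
\[
r_n:=v_n''+c_nAv_n+Bv_n',\qquad c_n=m(\|v_n\|^2),
\]
vanishes on $V_n$. By the energy identity, $v_n$ is global and $\|v_n\|^2\le2E(0)$. It is
of class $C^3$, and $v_n''(0)$ is the $H$-orthogonal projection of $u_2$ on $V_n$. So
$F_n=|v_n''|^2+c_n\|v_n'\|^2$ satisfies $F_n(0)\le F_0$. Differentiating the equation and
using it to eliminate $Av_n$, we get, as functionals on $V_n$,
\begin{equation}\label{diffeq}
v_n'''+c_nAv_n'+Bv_n''=(c_n'/c_n)(v_n''+Bv_n').
\end{equation}
Pairing with $2v_n''$ and using Young's inequality gives
\[
F_n'+|Cv_n''|^2\le\big(2|c_n'|+\|C\|^2|c_n'|^2\big)F_n .
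\]
As long as $F_n\le2F_0$ and $t\le T$, we have $|c_n'|\le k$ by \eqref{kdef}, and hence
$F_n\le\ee^{1/2}F_0<2F_0$. By continuity these bounds hold on $[0,T]$. Integration then
gives $\int_0^T|Cv_n''|^2\le2F_0$.

Along a subsequence, $c_n\to c$ uniformly, and $v_n\to u$ weakly-$*$ in the spaces that
define strong solutions. The limit has the given data, satisfies \eqref{Fb}, and solves
$u''+cAu+Bu'=0$. It remains to show that $c=m(\|u\|^2)$. The difference $z=v_n-u$ solves
$z''+c_nAz+Bz'=r_n+(c-c_n)Au$. Since $\langle r_n,v_n'\rangle=0$, the quantity
$Z=|z'|^2+c_n\|z\|^2$ satisfies
\[
Z'\le kZ+2|\langle r_n,u'\rangle|+2|c-c_n|\,\|u\|\,\|z'\|,\qquad Z(0)=0 .
\]
The functionals $r_n(t)$ are uniformly bounded in $V'$ and vanish on $V_n$. So the last
two terms tend to zero boundedly and almost everywhere. By Gronwall's lemma $Z\to0$
uniformly, and therefore $c=m(\|u\|^2)$.
\end{proof}

\begin{proof}[Proof of the Proposition]
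(i) We may assume $F_0>0$. Let $T=100\tau$. Since $\|C\|^2\le\tau$, Lemma~\ref{local}
gives a strong solution on $[0,T]$. Put $v=u'$, $\gamma=c'/c$, $R=\sqrt{2F_0}$ and
$\eps=\lambda\tau=\pi/100$. Differentiating \eqref{eq} as in \eqref{diffeq}, we see that
$w=\theta v$ satisfies the hypotheses of Lemma~\ref{SL} with
\[
f=2\theta'v'-\lambda^2\theta v+\theta\gamma v',\qquad g=\theta(\gamma Cv-Cv').
\]
By \eqref{Fb} and \eqref{poinc},
\[
|v'|\le R,\quad|v|\le\tau R,\quad|Cv|\le\sqrt\tau R,\quad\|Cv'\|_2\le R,\quad
\tau|\gamma|\le\eps .
\]
Hence $\tau\|f\|_2\le(3\eps+\eps^2)R\sqrt T$. Each of $\sqrt\tau\|g\|_2$ and
$\sqrt\tau\|(Cw)'\|_2$ is at most $(\eps+\frac1{10})R\sqrt T$. Since
$3\eps+\eps^2+\sqrt2(\eps+\frac1{10})<\frac13$, \eqref{key} and \eqref{cut} give
\[
\int_0^T\theta^2F\le\tfrac29TF_0<F_0\int_{T/2}^T\theta^2 .
\]
So there is $t_1\in(T/2,T)$ at which the equation holds and $F(t_1)<F_0$. The data
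$(u(t_1),u'(t_1))$ are regular, and their constant \eqref{kdef} is at most $k$. We restart
from $t_1$ and repeat. Each step has length at least $50\tau$, and $u$, $u'$, $Cu'$ match
at the junctions. The pieces therefore form a global strong solution.

(ii) We use the approximate energies of \cite{CDS,AS}. Let $\nu=\pi a/l$. For a function
$v$ with coefficients $\hat v_n$ in the orthonormal sine basis, put
\[
|v|_{(r)}^2=\sum\ee^{2rn}|\hat v_n|^2,\qquad
\|v\|_{(r)}^2=\sum n^2\nu^2\ee^{2rn}|\hat v_n|^2 .
\]
Write $\delta=\sum_{j\ge0}\delta_j\cos(j\pi x/l)$. Choose $r_0>0$ so that
$\|u_0\|_{(r_0)}$, $|u_1|_{(r_0)}$ and $K=2\sum|\delta_j|\ee^{r_0j}$ are finite.
Multiplication by $2\delta$ has norm at most $K$ in $|\cdot|_{(r)}$ for $0\le r\le r_0$.

Let $v_N$ be the Galerkin solution on the first $N$ modes, with projected data. It is
global, and its coefficient satisfies $1\le c_N\le\bar c:=m(2E(0))$. Given a Lipschitz
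function $\zeta\ge1$, put
\[
r(t)=r_0-\frac\nu2\int_0^t|c_N-\zeta|,\qquad
Y=|v_N'|_{(r(t))}^2+\zeta\|v_N\|_{(r(t))}^2 .
\]
In $Y'$, the term containing $c_N-\zeta$ in the $n$th mode is at most $n\nu|c_N-\zeta|$
times that mode's contribution to $Y$. The derivative of the weight cancels it. Hence
$Y'\le(2K+|\zeta'|)Y$ as long as $r\ge0$.

Suppose that a subsequence of $c_N$ converges uniformly on $[0,t_0]$ to a Lipschitz
function $c$. This is true for $t_0=0$. Take $\zeta(t)=c(\min\{t,t_0\})$ and
$t_1=t_0+r_0/(2\nu\bar c)$. For large $N$ we have $r\ge r_0/2$ on $[0,t_1]$, and $Y$ is
bounded there uniformly in $N$. Thus $v_N$, $v_N'$, $v_N''$ are bounded in every Sobolev
norm, and $c_N'$ is bounded. A further subsequence converges in $C^1([0,t_1];V)$ to a
strong solution, and the supposition holds with $t_1$ in place of $t_0$. As $t_1-t_0$ is
fixed, induction and a diagonal argument finish the proof.
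\end{proof}

\end{document}
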